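# Convergence rates of conjugate gradient methods with an under-relaxed closed-form stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labat and Idier proved the convergence of a two-parameter family of conjugate gradient methods whose stepsize is computed from a quadratic majorant. We ask what a loose majorant costs. We consider strictly convex quadratic objectives, and majorants whose curvature is a fixed multiple of the Hessian, so that every step is a fixed multiple $\tau$ of the optimal one. For each $\tau\in(0,1)$, every member of the family with constant parameters needs $\Omega(\kappa)$ iterations in the worst case, where $\kappa$ is the condition number. Replacing negative conjugacy coefficients by zero rescues exactly one member, the Hestenes-Stiefel method. It then satisfies the two optimal worst-case bounds of linear conjugate gradients, up to a logarithmic delay. Its worst-case rate is exactly the Chebyshev rate as soon as $\tau\ge4\sqrt\kappa/(\sqrt\kappa+1)^2$.

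**Key Words.** Conjugate gradient methods, stepsize formula, under-relaxation, Hestenes-Stiefel method, convergence rate.

## 1 Introduction

We are concerned with the minimization of

$$\mathcal J(x)=x^tQx/2-b^tx,\qquad x\in\mathbb R^n,\tag{1}$$

where $Q$ is symmetric, with spectrum in $[\ell,L]$ and $0<\ell<L$. Let $\kappa=L/\ell$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Extending Refs. 2, 3, Labat and Idier (Ref. 1) studied the conjugate gradient (CG) methods

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad \beta_0=0,\tag{2}$$

$$\beta_k=\frac{g_k^ty_{k-1}}{(1-\mu-\omega_k)\|g_{k-1}\|^2+\mu\, d_{k-1}^ty_{k-1}-\omega_kd_{k-1}^tg_{k-1}},\tag{3}$$

where $g_k=\nabla\mathcal J(x_k)$, $y_k=g_{k+1}-g_k$, and $d_k$ is reversed if it points uphill. We take $\mu\in[0,1]$ constant and $\omega_k\in[0,1-\mu]$. The family contains the Polak-Ribière-Polyak (PRP, $\mu=\omega_k=0$), Liu-Storey (LS, $\omega_k=1$) and Hestenes-Stiefel (HS, $\mu=1$) methods. We also consider the *truncated* methods, in which $\beta_k$ is replaced by $\max\{\beta_k,0\}$. Truncated HS is denoted by HS+ (Ref. 5).

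The stepsize of Ref. 1 is $\alpha_k=\alpha_k^I$, where

$$\alpha_k^0=0,\qquad \alpha_k^{i+1}=\alpha_k^i-\theta\, d_k^t\nabla\mathcal J(x_k+\alpha_k^id_k)/d_k^tQ_k^id_k,\tag{4}$$

$\theta\in(0,2)$, and $Q_k^i$ is the curvature matrix of a quadratic majorant of $\mathcal J$. For $Q_k^i=Q$ and $\theta=1$, all these methods reduce to linear CG (Ref. 4), which gains a fixed accuracy in $O(\sqrt\kappa)$ iterations. Covering this case was a main motivation of Ref. 1. However, a majorant is rarely tight. The simplest loose one is $Q_k^i=\gamma Q$ with $\gamma\ge1$, for which (4) gives

$$\alpha_k=-\tau\, g_k^td_k/d_k^tQd_k,\qquad \tau=1-(1-\theta/\gamma)^I\in(0,2).\tag{5}$$

Note that $\tau\le1$ whenever $\theta\le1$ or $I$ is even. Which members of the family remain accelerated when $\tau<1$, and at what cost? We give the following answer for every $\tau\in(0,1)$.

- HS+ reduces the objective error by a factor $\eta\in(0,1)$ within
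$$\tfrac14\sqrt\kappa\,\ln(8/\eta)+\tau^{-1}\ln\big(4\kappa/(\tau\eta)\big)+2$$
iterations. It also keeps, asymptotically, the optimal constant in the $O(1/k^2)$ bound of linear CG.
- The exact worst-case rate of HS+ is $\max\{\rho^2,1-\tau\}$, provided that $\tau\ge4\kappa/(\kappa+1)^2$.
- Every other member, truncated or not, needs $\Omega(\kappa)$ iterations on some problem of dimension at most four. This includes HS itself, however close $\tau$ is to one.

For $\tau\in(1,2)$, we show that HS and HS+ both lose acceleration. The case $\tau>1$, $\mu<1$ is not settled here.

To our knowledge, no accelerated rate was known for (2)-(5) with a fixed $\tau\ne1$. The results of Refs. 1-3 concern global convergence. Crowder and Wolfe (Ref. 6) and Powell (Ref. 7) showed that a wrong first direction already destroys finite termination. Lenard (Ref. 8) obtained fast local convergence with restarts and suitably controlled line search errors. Dixon (Ref. 9) and Sloboda (Ref. 10) tolerate inexact steps by changing the recurrence, and Karimi and Vavasis (Ref. 11) secure acceleration by switching to Nesterov's method. For exact line searches on nonquadratic functions, Ref. 12 gives worst-case bounds, which are not accelerated.

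Our proof reads a perturbed recurrence as exact CG applied to another matrix. This idea comes from the rounding error analyses of Paige and Greenbaum (Refs. 13, 14). Here the perturbation is not small, and we control its sign instead. The periodic example of Section 5 is in the spirit of Forsythe's two-cycles (Ref. 15).

Section 2 collects elementary identities. Section 3 locates the spectrum of a matrix built from the coefficients of HS+. The rates are derived in Section 4 and the counterexamples in Section 5. Section 6 discusses some consequences.

## 2 Preliminaries

Throughout, the stepsize is given by (5) with $\tau\neq1$, arithmetic is exact, and $x_0$ differs from the minimizer $x^*$. Let

$$\varepsilon=1-\tau,\qquad \sigma=(2-\tau)/\tau=1+2\varepsilon/\tau,$$

$$f_k=\mathcal J(x_k)-\mathcal J(x^*),\qquad c_k=-\tau g_k^td_k,\qquad v_k=g_{k+1}^tg_k.$$

Since $y_k=\alpha_kQd_k$, formula (5) yields

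$$d_k^ty_k=c_k,\qquad g_{k+1}^td_k=-\varepsilon c_k/\tau,\tag{6}$$

$$2(f_k-f_{k+1})=\sigma\alpha_kc_k=\sigma c_k^2/d_k^tQd_k.\tag{7}$$

This decrease is $1-\varepsilon^2$ times that of the optimal step. Hence, for any choice of directions,

$$\varepsilon^2f_k\le f_{k+1}\le f_k,\tag{8}$$

and $g_k$ never vanishes. We write $\beta_k^{\rm HS}=g_k^ty_{k-1}/c_{k-1}$.

**Lemma 2.1.** *Consider HS or HS+ without sign reversal, and suppose that $c_0,\dots,c_k>0$. Then*

$$v_k=\|g_k\|^2-c_k,\qquad \beta^{\rm HS}_{k+1}c_k=\|g_{k+1}\|^2-v_k,\tag{9}$$

$$c_{k+1}=\tau\|g_{k+1}\|^2+\varepsilon\beta_{k+1}c_k.\tag{10}$$

*If $\beta_{k+1}=\beta_{k+1}^{\rm HS}$, then $c_{k+1}=\|g_{k+1}\|^2-\varepsilon v_k$. If moreover $c_{k+1}>0$, then $v_{k+1}=\varepsilon v_k$.*

*Proof.* Either $\beta_k=0$ or $d_k^ty_{k-1}=0$. In both cases,

$$\beta_kd_{k-1}^tQd_k=0.\tag{11}$$

Thus $g_k^ty_k=(-d_k+\beta_kd_{k-1})^ty_k=-c_k$, which is the first part of (9). The second part is the definition of $\beta^{\rm HS}_{k+1}$, and (10) follows from (2) and (6). The last assertions combine (9) and (10). □

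The sign reversal is inactive as long as these $c_k$ are positive.

**Lemma 2.2.** *Consider HS+ with $\tau\in(0,1)$. Let $u_0=\|g_0\|^2$ and $u_{k+1}=\min\{\varepsilon u_k,\|g_{k+1}\|^2\}$. Then the method is well defined, no direction is reversed, $f_k\to0$, and*

$$v_k=\varepsilon u_k,\qquad c_k=\beta_kc_{k-1}+\tau u_k,\qquad 0<u_k\le\varepsilon^k\|g_0\|^2.\tag{12}$$

*Proof.* By (10) and induction, $c_k\ge\tau\|g_k\|^2>0$. Relations (12) hold for $k=0$. Assume that they hold for $k$.

- If $\|g_{k+1}\|^2\ge v_k$, then $\beta_{k+1}=\beta_{k+1}^{\rm HS}$ and $u_{k+1}=v_k$. Lemma 2.1 gives $v_{k+1}=\varepsilon v_k$ and $c_{k+1}=\beta_{k+1}c_k+\tau v_k$.
- Otherwise, $\beta_{k+1}=0$ and $u_{k+1}=\|g_{k+1}\|^2$, as at $k=0$.

Finally, (11) gives $d_k^tQd_k=-g_k^tQd_k$, so $d_k^tQd_k\le g_k^tQg_k\le L\|g_k\|^2$. By (7), $2(f_k-f_{k+1})\ge\sigma\tau^2\|g_k\|^2/L$, whence $g_k\to0$. □

## 3 Properties of the coefficient series

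In this section and the next, we consider HS+ with $\tau\in(0,1)$. The indices $k$ with $\beta_k=0$ split $\mathbb N$ into finite or infinite *runs*. A run starts at such an index, and $\beta_k>0$ at its other indices.

In Lemmas 3.1 and 3.2, we fix a run and number its indices from $0$. For $k$ in the run, define polynomials in $z$ by

$$r_0=p_0=1,\qquad r_{k+1}=r_k-\alpha_kzp_k,\qquad p_{k+1}=r_{k+1}+\beta_{k+1}^{\rm HS}p_k.\tag{13}$$

Note that $\beta^{\rm HS}_{k+1}=\beta_{k+1}$ unless $k$ is the last index of the run. We set $p_{-1}=0$.

**Lemma 3.1.** *Let $k$ belong to the run. Then $p_{k+1}(z)>0$ and $r_{k+1}(z)>0$ for $0\le z<\ell$, while $p_k(z)p_{k+1}(z)<0$ for $z>L$. Moreover,*

$$\|d_k\|^2\le\sigma c_kp_k(0).\tag{14}$$

*Proof.* Fix $z\notin[\ell,L]$ and evaluate all polynomials at $z$. Introduce the quadratic form $[a]=a^tQ(Q-z)^{-1}a$ and the vectors

$$w_k=r_kd_k+p_kg_k,\qquad w_k'=r_{k+1}d_k+p_kg_{k+1}.$$

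According to (2) and (13),

$$w_0=0,\qquad w_k=\beta_kw'_{k-1}\quad(k\ge1),\qquad w_k'-w_k=\alpha_kp_k(Q-z)d_k.$$

The last relation gives

$$[w_k']-[w_k]=p_k\,y_k^t(w_k+w_k')=p_k\big(c_k(r_k+r_{k+1})+p_k(\|g_{k+1}\|^2-\|g_k\|^2)\big).$$

By (9), $\|g_{k+1}\|^2-\|g_k\|^2=(\beta_{k+1}^{\rm HS}-1)c_k$. Since $p_k-r_k=\beta_kp_{k-1}$, the right-hand side equals $c_kp_k(p_{k+1}-\beta_kp_{k-1})$. We may therefore define

$$R_k=c_kp_kp_{k+1}-[w_k']=c_k\beta_kp_{k-1}p_k-[w_k].\tag{15}$$

Then $R_0=0$. For $k\geq1$, we have $[w_k]=\beta_k^2(c_{k-1}p_{k-1}p_k-R_{k-1})$, so (12) gives the identity of Christoffel-Darboux type

$$R_k=\beta_k^2R_{k-1}+\tau u_k\beta_k\,p_{k-1}p_k.\tag{16}$$

Both coefficients in (16) are positive. Note also that $w_0'=\alpha_0(Q-z)d_0\ne0$.

- Suppose that $z>L$. The form $[\,\cdot\,]$ is negative definite, so (15) gives $p_0p_1<0$. By induction, (16) gives $R_k<0$ for $k\ge1$, and (15) then gives $p_kp_{k+1}<0$.
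- Suppose that $0\le z<\ell$. Now $[a]\ge\|a\|^2$, and the same induction gives $R_k\ge0$ and $p_kp_{k+1}>0$. Hence $p_{k+1}>0$.

In the second case, we have $c_kp_kp_{k+1}\ge\|w_k'\|^2$. By (6) and (9), this reads

$$c_kp_kr_{k+1}+(\|g_{k+1}\|^2-v_k)p_k^2\ge r_{k+1}^2\|d_k\|^2-\frac{2\varepsilon}{\tau}c_kp_kr_{k+1}+\|g_{k+1}\|^2p_k^2,$$

that is,

$$\sigma c_kp_kr_{k+1}\ge r_{k+1}^2\|d_k\|^2+v_kp_k^2>0.$$

Thus $r_{k+1}>0$. At $z=0$ we have $r_{k+1}=1$, and (14) follows. □

For $j\le m$ in the run, let $C$ be the lower bidiagonal matrix indexed by $j,\dots,m$, with entries

$$C_{kk}=\alpha_k^{-1/2},\qquad C_{k+1,k}=(\beta_{k+1}/\alpha_k)^{1/2}.$$

**Lemma 3.2.** *All eigenvalues of $H=C^tC$ are at least $\ell$, and at most one of them exceeds $L$.*

*Proof.* The matrix $H$ is tridiagonal, with

$$H_{kk}=\frac{1+\beta_{k+1}}{\alpha_k}\quad(k<m),\qquad H_{mm}=\frac1{\alpha_m},\qquad H_{k,k+1}^2=\frac{\beta_{k+1}}{\alpha_k\alpha_{k+1}}.$$

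It is a principal submatrix of the matrix obtained for $j=0$. By Cauchy interlacing, we may assume that $j=0$. From (13),

$$p_{k+1}=(1+\beta_{k+1}-\alpha_kz)p_k-\beta_kp_{k-1}\quad(k<m),$$

$$r_{m+1}=(1-\alpha_mz)p_m-\beta_mp_{m-1}.$$

Hence the leading principal minor of $H-z$ of order $k\le m$ is $p_k(z)/(\alpha_0\cdots\alpha_{k-1})$, and its determinant is $r_{m+1}(z)/(\alpha_0\cdots\alpha_m)$.

By Lemma 3.1 and Sylvester's criterion, $H-z$ is positive definite for $0\le z<\ell$, and its leading block of order $m$ is negative definite for $z>L$. Interlacing concludes the proof. □

We return to the original numbering. For $j\le k$, let $B_{jk}=\beta_{j+1}\cdots\beta_k$, with $B_{jj}=1$. This product vanishes unless $j$ and $k$ lie in the same run. Define

$$E_j(K)=\sum_{k\ge\max\{j,K\}}\alpha_kB_{jk},\qquad E_j=E_j(j),\qquad S_j=\sum_{k\ge j}B_{jk}E_k^2.$$

The next lemma shows that $E_j(K)$ decays like the error of an exact CG process started at time $j$.

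**Lemma 3.3.** *For all integers $j,s\ge0$,*

$$E_j\le1/\ell,\qquad E_j(j+s+1)\le4\rho^{2s}E_j,\qquad E_j(j+s+1)\le\frac{LS_j}{(2s+1)^2}.\tag{17}$$

*Proof.* Take $m\ge j$ in the run of $j$. Let $e$ be the first unit vector and $\xi=C^{-1}e$. Substitution gives

$$\xi_k=(-1)^{k-j}(\alpha_kB_{jk})^{1/2},\qquad (C^{-t}\xi)_k=(-1)^{k-j}B_{jk}^{1/2}\sum_{i=k}^m\alpha_iB_{ki}.$$

Thus $\|\xi\|^2\le E_j$ and $\xi^tH^{-1}\xi=\|C^{-t}\xi\|^2\le S_j$. Lemma 3.2 gives $\|\xi\|^2\le1/\ell$.

Since $H\xi=\alpha_j^{-1/2}e$ and $H$ is tridiagonal, $H^i\xi$ is supported on the first $i$ indices for $i\ge1$. Therefore, if $\phi$ is a polynomial of degree at most $s+1$ with $\phi(0)=1$, then $\phi(H)\xi$ and $\xi$ agree from index $j+s+1$ on.

Let $\psi$ have degree $s$, with $\psi(0)=1$. Take $\phi(z)=(1-z/\bar z)\psi(z)$ if $H$ has an eigenvalue $\bar z>L$, and $\phi=\psi$ otherwise. By Lemma 3.2,

$$\sum_{k=j+s+1}^m\alpha_kB_{jk}\le\|\phi(H)\xi\|^2\le\min\Big\{E_j\max_{[\ell,L]}\psi(z)^2,\ S_j\max_{[0,L]}z\psi(z)^2\Big\}.$$

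The normalized Chebyshev polynomial of $[\ell,L]$ makes the first maximum at most $4\rho^{2s}$. The polynomial defined by $\psi(L\sin^2t)=\sin((2s+1)t)/((2s+1)\sin t)$ makes the second one equal to $L/(2s+1)^2$. Letting $m$ exhaust the run proves the three bounds. □

## 4 Convergence rates

Unrolling (12) gives

$$c_k=\tau\sum_{j\le k}u_jB_{jk},\qquad c_k\ge B_{jk}c_j\quad(j\le k).\tag{18}$$

Since $f_k\to0$, summing (7) over $k\geq K$ yields

$$2f_K=(2-\tau)\sum_{j\ge0}u_jE_j(K),\tag{19}$$

$$2f_K\ge\sigma c_jE_j(K)\qquad(j\le K).\tag{20}$$

By (19), the error of HS+ is a superposition of delayed CG errors with geometrically decreasing weights. The next lemma controls the corresponding initial distances.

**Lemma 4.1.** *The sequence $\|x_k-x^*\|$ is decreasing, and*

$$(2-\tau)\sum_{j\ge0}u_jS_j\le\|x_0-x^*\|^2.\tag{21}$$

*Proof.* Let $\pi_k=\sum_{j\le k}B_{jk}=1+\beta_k\pi_{k-1}$. This is the value at $0$ of the polynomial $p$ attached to index $k$ in its run. We claim that

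$$d_k^t(x^*-x_k)\ge2\pi_kf_k,\qquad d_k^t(x^*-x_{k+1})\ge2\pi_kf_{k+1}.$$

The first inequality is an equality for $k=0$. It implies the second one, because $\alpha_k\|d_k\|^2\le2\pi_k(f_k-f_{k+1})$ by (14) and (7). The second one implies the first at index $k+1$, because

$$d_{k+1}^t(x^*-x_{k+1})=2f_{k+1}+\beta_{k+1}d_k^t(x^*-x_{k+1}).$$

Adding the two inequalities and multiplying by $\alpha_k$, we get

$$\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\ge2\alpha_k\pi_k(f_k+f_{k+1}).$$

Now sum over $k$, and use (20) together with $\alpha_kB_{jk}=E_j(k)-E_j(k+1)$:

$$\|x_0-x^*\|^2\ge\sigma\sum_jc_j\sum_{k\ge j}\big(E_j(k)^2-E_j(k+1)^2\big)=\sigma\sum_jc_jE_j^2.$$

By (18), the last expression is the left-hand side of (21). □

**Theorem 4.1.** *Apply HS+ to (1), with the stepsize (5) and $\tau\in(0,1)$. Let $q=\max\{\rho^2,1-\tau\}$. For all integers $K\ge1$ and $0\le i\le K$,*

$$f_K\le\big(4\rho^{2(K-i)}+\sigma\kappa\,\varepsilon^i\big)f_0,\tag{22}$$

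$$f_K\le\frac L2\,\|x_0-x^*\|^2\Big(\frac1{(2(K-i)+1)^2}+\sqrt{\sigma\varepsilon^i}\Big),\tag{23}$$

$$f_K\le\kappa\,(8K+\sigma)\,q^{K-1}f_0.\tag{24}$$

*Proof.* Split the sum (19) at $j=i$. For $j<i$, apply Lemma 3.3 with $s=K-j-1\ge K-i$. By (19) at $K=0$, these terms contribute at most $4\rho^{2(K-i)}\cdot2f_0$. By (21), they also contribute at most $L\|x_0-x^*\|^2/(2(K-i)+1)^2$.

The other terms contribute at most $T=(2-\tau)\sum_{j\ge i}u_jE_j$. According to (12),

$$(2-\tau)\sum_{j\ge i}u_j\le\sigma\varepsilon^i\|g_0\|^2.$$

Since $E_j\le1/\ell$ and $\|g_0\|^2\le2Lf_0$, we have $T\le2\sigma\kappa\varepsilon^if_0$, which proves (22). Since $E_j^2\le S_j$, the Cauchy-Schwarz inequality and (21) give

$$T\le\sqrt{\sigma\varepsilon^i}\,\|g_0\|\,\|x_0-x^*\|\le\sqrt{\sigma\varepsilon^i}\,L\|x_0-x^*\|^2,$$

which proves (23).

Finally, take $i=K$. Each of the $K$ terms with $j<K$ contributes at most $8\varepsilon^j\rho^{2(K-1-j)}\|g_0\|^2/\ell\le16\kappa q^{K-1}f_0$. Adding $T$ proves (24). □

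**Remark 4.1.** The iteration count in Section 1 follows from (22), using $\rho\le e^{-2/\sqrt\kappa}$, $\varepsilon\le e^{-\tau}$ and $\sigma\le2/\tau$. For fixed $\tau$, the choice $i=\lceil6\tau^{-1}\ln K\rceil$ in (23) gives

$$f_K\le(1+o(1))\,\frac{L\|x_0-x^*\|^2}{2(2K+1)^2}\qquad(K\to\infty),$$

uniformly over all problems (1). Without the factor $1+o(1)$, this is the exact worst case of linear CG over all dimensions and condition numbers (Ref. 17).

Let $e_K$ be the supremum of $f_K/f_0$ for HS+ over all dimensions, all starting points, and all problems (1) with condition number at most $\kappa$.

**Theorem 4.2.** *If $4\kappa/(\kappa+1)^2\le\tau<1$, then*

$$\lim_{K\to\infty}e_K^{1/K}=\max\{\rho^2,1-\tau\}.$$

*In particular, the limit is $\rho^2$ if $4\sqrt\kappa/(\sqrt\kappa+1)^2\le\tau<1$.*

*Proof.* The upper bound is (24).

For each $K$, there is a problem with condition number $\kappa$ on which every point of $x_0+\operatorname{span}\{g_0,\dots,Q^{K-1}g_0\}$ has error at least $\rho^{2K}f_0$. This follows from the sharpness of the Chebyshev bound (Ref. 16). Since $x_K$ is such a point, $e_K\ge\rho^{2K}$.

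Next, take $Q=\operatorname{diag}(1,\kappa)$ and $g_0=(\sqrt\kappa,1)^t$. Then

$$\|g_1\|^2=\Big(\varepsilon^2+\tau^2\frac{(\kappa-1)^2}{4\kappa}\Big)\|g_0\|^2\ge\varepsilon\|g_0\|^2=v_0,$$

by the assumption on $\tau$. Hence $\beta_1=\beta_1^{\rm HS}$, and $d_0,d_1$ form a $Q$-orthogonal basis of $\mathbb R^2$. Each step multiplies one coordinate of $x-x^*$ in this basis by $\varepsilon$, so $g_2=\varepsilon g_0$. Then $\|g_2\|^2=v_1$, whence $\beta_2=0$ and the process repeats. Thus $f_{2k}=\varepsilon^{2k}f_0$ and $e_K\ge\varepsilon^{K+1}$. □

## 5 Loss of acceleration

The two following lemmas treat the remaining members of the family. In the first one, the method restarts by itself at every other step. In the second one, the direction becomes almost orthogonal to the gradient.

**Lemma 5.1.** *Let $\tau\in(0,1)$ and $\mu<1$. There is a constant $A$ such that, for all large $\kappa$, some problem of dimension four and condition number at most $\kappa$ gives*

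$$f_{2k}=(1-A/\kappa)^{2k}f_0,\qquad k\ge0,$$

*for any sequence $\omega_k$, with or without truncation.*

*Proof.* Let $D=1-\mu\varepsilon$ and $\delta=D-\tau=(1-\mu)\varepsilon>0$. Given $\beta>0$ and $\zeta\in(0,1]$, put

$$\alpha=\frac{\varepsilon\delta\beta+\varepsilon^2-\zeta^2}{\delta\beta^2},\qquad r_1=1-z,\qquad p_1=r_1+\beta,\qquad r_2=r_1-\alpha zp_1.$$

Suppose that $\alpha>0$. Suppose also that there are positive nodes $z_0,\dots,z_3$ with $r_2(z_i)=\pm\zeta$, and positive weights $a_i$, such that the average $\langle\phi\rangle=\sum a_i\phi(z_i)$ satisfies

$$\langle1\rangle=1,\qquad\langle z\rangle=\tau,\qquad\langle r_2\rangle=\varepsilon+\alpha\beta\delta,\qquad\langle r_1r_2\rangle=\zeta^2.\tag{25}$$

The first three conditions imply $\langle z^2\rangle=\tau+\beta D$.

Take $Q=\operatorname{diag}(z_i)$ and $g_0=(\sqrt{a_i})_i$. Then $\alpha_0=1$ and $g_1=r_1(Q)g_0$. For $k=1$, the denominator of (3) is $D$ and its numerator is $\langle z^2-z\rangle=\beta D$. Thus $\beta_1=\beta$ and $d_1=-p_1(Q)g_0$, with

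$$-g_1^td_1=\langle r_1p_1\rangle=\varepsilon+\beta D+\beta\varepsilon>0.$$

By (25) and the definition of $\alpha$,

$$\langle r_2p_1\rangle=\zeta^2+\beta\varepsilon+\alpha\beta^2\delta=\varepsilon\langle r_1p_1\rangle.$$

This is the relation $g_2^td_1=\varepsilon g_1^td_1$ that characterizes the stepsize (5). So $\alpha_1=\alpha$ and $g_2=r_2(Q)g_0$.

Now $g_2^ty_1=\langle r_2^2\rangle-\langle r_1r_2\rangle=0$, and the denominator of (3) is positive. Hence $\beta_2=0$. Since $g_2$ equals $\zeta g_0$ up to the signs of its coordinates, the process repeats, and $f_{2k}=\zeta^{2k}f_0$.

It remains to find the nodes and the weights. We first do so for $\zeta=1$, allowing $z_0=0$. Let

$$s=\alpha\beta\delta,\qquad \bar z=2+s/(\tau-s).$$

As $\beta$ decreases to $\beta_*=(1-\varepsilon^2)/(\varepsilon\delta)$, both $\alpha$ and $s$ tend to $0^+$, and

$$\frac{r_2(\bar z)+1}{\alpha}=-\frac{\beta\delta}{\tau-s}-\bar z(1+\beta-\bar z)\ \longrightarrow\ 2-\frac{1+\varepsilon}{\varepsilon}-2\beta_*<0.$$

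Fix $\beta>\beta_*$ such that $s<\tau$ and $r_2(\bar z)<-1$. The convex parabola $r_2$ then takes the values $1,-1,-1,1$ at points

$$0=z_0<z_1<z_2<z_3,\qquad z_1<\bar z<z_2.$$

Give $z_1,z_2$ positive weights with sum $(\tau-s)/2$ and barycenter $\bar z$. Put $a_3=s/(2z_3)<1/4$ and $a_0=1-a_1-a_2-a_3>0$. Then $\langle z\rangle=\tau$, $\langle r_2\rangle=\varepsilon+s$ and $\langle zr_2\rangle=s-\tau$, so (25) holds.

Now decrease $\zeta$ slightly, keeping $\beta$ fixed. The nodes are simple roots of $r_2=\pm\zeta$, so they vary continuously. The polynomials in (25) have degrees $0,1,2,3$. Hence (25) is a nonsingular linear system for the weights, which vary continuously and remain positive. Finally,

$$1-\zeta=z_0\big(1+\alpha(1+\beta)-\alpha z_0\big).$$

Thus $z_0>0$ and $z_3/z_0\le A/(1-\zeta)$ for some constant $A$. We take $\zeta=1-A/\kappa$. □

**Lemma 5.2.** *Consider HS with $\tau\in(0,2)\setminus\{1\}$, or HS+ with $\tau\in(1,2)$. There is a constant $a>0$ such that, for all large $\kappa$, some problem of dimension three and condition number at most $\kappa$ gives $f_K\ge af_0$ for all $K\le a\kappa$.*

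*Proof.* Let $h=2/\sqrt\kappa$, $g_0=(1,0,0)^t$ and

$$Q=\begin{pmatrix}1&h&0\\h&2+h^2&1/h\\0&1/h&1/h^2\end{pmatrix}.$$

For $x=(s_1-hs_2,\ s_2,\ h(s_3-s_2))^t$, we have $x^tQx=\|s\|^2$. It follows that $2f_0=1+h^2$, and that the smallest eigenvalue $\lambda$ of $Q$ is at least $1-O(h)$. For small $h$, we have $\lambda\ge1/2$ and $\operatorname{tr}Q\le2/h^2$, so the condition number is at most $\kappa$.

The first HS iterations give $\alpha_0=c_0=\tau$, and then

$$g_1=(\varepsilon,-\tau h,0)^t,\quad\beta_1=\tau h^2-\varepsilon,\quad d_1=\tau h(-h,1,0)^t,\quad c_1=\tau^2h^2,\quad\alpha_1=\tfrac12,$$

$$g_2=(\varepsilon,0,\tfrac\tau2)^t,\quad\beta_2=\tfrac1{4h^2},\quad d_2=(-\varepsilon-\tfrac\tau4,\tfrac{\tau}{4h},-\tfrac\tau2)^t,\quad c_2=\tau(\varepsilon^2+\tfrac\tau4).$$

By (7), $2f_2=1+h^2-(1-\varepsilon^2)(1+h^2/2)\ge\varepsilon^2$.

Put $\nu=(\varepsilon^2+|\varepsilon|^3)/2$, so that $|\varepsilon|^3<\nu<\varepsilon^2$. Below, $A_1$, $A_2$ and $a'$ are positive constants depending only on $\tau$.

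Let $k\ge2$, and assume that $\|g_i\|^2\ge\nu$ for $3\le i\le k$. Lemma 2.1 gives, inductively for $2\le i<k$,

$$v_i=\varepsilon^{i+1},\qquad\beta_{i+1}c_i=\|g_{i+1}\|^2-\varepsilon^{i+1},\qquad c_{i+1}=\|g_{i+1}\|^2-\varepsilon^{i+2}.$$

The last two quantities are at least $\nu-|\varepsilon|^3>0$. In particular, no direction is reversed. Moreover,

$$\frac{\beta_{i+1}c_i}{c_{i+1}}\ge t_i:=\frac{\nu-|\varepsilon|^{i+1}}{\nu+|\varepsilon|^{i+1}}\in(0,1),\qquad\prod_{i\ge2}t_i>0.$$

By (2) and (6),

$$\|d_{i+1}\|^2=\beta_{i+1}^2\|d_i\|^2+\sigma\|g_{i+1}\|^2-2\varepsilon^{i+2}/\tau.$$

Hence $P_i=\|d_i\|^2/c_i^2$ satisfies $P_{i+1}\ge t_i^2P_i-A_1|\varepsilon|^i$. Since $P_2\ge\tau^2/(16c_2^2h^2)$, we obtain

$$P_i\ge1/(A_2h^2),\qquad 2\le i\le k,$$

for all $h$ below a threshold that does not depend on $k$. By (7), $2(f_i-f_{i+1})\le\sigma/(\lambda P_i)\le2\sigma A_2h^2$. Therefore

$$2f_{k+1}\ge\varepsilon^2-2\sigma A_2kh^2,\qquad\|g_{k+1}\|^2\ge2\lambda f_{k+1}.$$

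Choose $a'$ such that $\varepsilon^2-2\sigma A_2a'>\nu$. If $h$ is small and $k\le a'/h^2$, then both $2f_{k+1}$ and $\|g_{k+1}\|^2$ are at least $\nu$, and the induction continues. Thus $f_K\ge\nu f_0/2$ for $K\le a'\kappa/4$.

If $\tau>1$, then $\beta_1$ is positive, like all the later coefficients considered above. So HS+ produces the same iterates. □

The following theorem combines these lemmas with (8) and (22).

**Theorem 5.1.** *Fix $\tau\in(0,1)$, and consider the methods (2), (3), (5) with constant $\mu$, truncated or not. On problems (1) with condition number at most $\kappa$, HS+ reaches any fixed relative accuracy in $O(\sqrt\kappa)$ iterations. For every other method, there is a fixed relative accuracy that requires $\Omega(\kappa)$ iterations in the worst case.*

## 6 Discussion

### 6.1 The cost of a loose majorant

Take a single unrelaxed iteration of (4), so that $\tau=1/\gamma$. By Theorem 4.2, HS+ keeps the worst-case rate of linear CG whenever

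$$\gamma\le\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}.$$

For $\kappa=10^4$, the curvature may thus be overestimated by a factor of 25. In this range, further iterations of (4) cannot improve the worst-case rate. Finite termination is lost, however, as (8) shows.

Labat and Idier pointed out that the range $\theta<1/\kappa$ of Refs. 2, 3 gives inefficient steps, and (8) confirms this. More generally, (8) and the Krylov lower bound show that no rule choosing $d_k$ in the span of $g_0,\dots,g_k$ has a worst-case rate below $\max\{\rho^2,\varepsilon^2\}\ge q^2$. Hence, for every $\tau\in(0,1)$, the asymptotic worst-case iteration count of HS+ is within a factor of two of that of any such rule.

The sign of the stepsize error is decisive. For $\gamma=1$ and $\theta\in(1,2)$, Theorem 4.1 and Lemma 5.2 show that HS+ is accelerated for every even $I$, and for no odd $I$.

### 6.2 The general case

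With periodic restarts, the rate extends locally to nonquadratic functions. We write $\|x\|_Q^2=x^tQx$.

**Corollary 6.1.** *Let $\mathcal J$ be $C^2$ near a stationary point $x^*$, whose Hessian $Q$ has spectrum in $[\ell,L]$. Use (4) with $Q_k^i=M(x_k+\alpha_k^id_k)$, where $M$ is continuous and $M(x^*)=\gamma Q$. Suppose that $\tau=1-(1-\theta/\gamma)^I<1$, and let $\bar q\in(q,1)$. There is an integer $N$, depending only on $\tau$, $\kappa$ and $\bar q$, such that HS+ restarted every $N$ iterations satisfies*

$$\|x_k-x^*\|_Q^2\le2\bar q^{\,k-N}\|x_0-x^*\|_Q^2,\qquad k\ge0,$$

*whenever $x_0$ is close enough to $x^*$.*

*Proof.* Choose $N$ such that $\kappa(8N+\sigma)q^{N-1}\le\bar q^N/2$. The method commutes with the rescaling that replaces $\mathcal J$ by $(\mathcal J(x^*+tx)-\mathcal J(x^*))/t^2$ and $M$ by $M(x^*+tx)$. As $t\to0$, the former tends to $x^tQx/2$ in $C^2$ and the latter to $\gamma Q$, uniformly on bounded sets.

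For the limit problem, $c_k$ and $d_k^tQd_k$ are positive and continuous on the compact set $\|x_0\|_Q=1$, by Lemma 2.2. Hence the first $N$ iterates converge uniformly on this set as $t\to0$. By (24) and (8), a cycle started close enough to $x^*$ multiplies $\|x-x^*\|_Q^2$ by at most $\bar q^N$, and by at most $2$ at intermediate steps. It remains to iterate over the cycles. □

When the majorant is not proportional to the Hessian, the ratio $\tau$ varies with $k$. The quantity $c_k-\beta_kc_{k-1}$ that drives (16) may then become negative, and our proof does not apply. We leave this case open, together with that of over-relaxed steps for $\mu<1$.
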